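# Half-Step Replay in Sequential Flow Matching: Stalling & Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the empirical sequential flow-matching field places almost all of its weight on one stored transition. This suggests that it forecasts by replaying a nearest neighbour. We integrate the field from a held-out query and show that this conclusion fails. For a large bank of stationary Gaussian transitions, the linear interpolant and any constant bandwidth, the flow stands still until flow time one half. For independent transitions and bounded bandwidth, it then selects a transition by its midpoint and replays exactly half of it. Further rollout steps repeat the same half-step along a straight line. These limits allow stretched-exponentially many transitions. We also compute the replayed fraction as a function of the query's overlap with the bank, show that fine temporal sampling can cancel the remaining half, and give a bandwidth schedule that restores full replay. Replay of held-out queries therefore depends on whether the concentration parameter rises or falls in flow time, however large it is.

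## 1 Introduction

Flow matching (Lipman et al., 2023) can be trained on observed transitions and then integrated to produce a forecast. Lim et al. (2026) show that the unrestricted empirical minimiser is a kernel-weighted average of the stored displacements. Andrade & Tobar (2026) introduce a concentration parameter $\kappa$ and prove that, at bounded bandwidth, the weights become one-hot as the dimension grows. Their queries are drawn around stored transitions, and they leave off-support queries open.

These results describe the field at a fixed point. A forecast moves that point, and the motion changes the weights. It is therefore unclear whether a concentrated model reproduces nearest-neighbour forecasting, the method of analogues (Lorenz, 1969).

We ask two questions about a held-out query. **Stalling:** Does the flow keep following the transition that dominates at the start? **Selection:** If it does not, which transition is replayed, and how much of it?

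The answers come from a feedback effect. Stationary high-dimensional states lie near a sphere, and the linear interpolant follows a chord. The chord points inwards for $t<\frac12$ and outwards for $t>\frac12$. During the first half, following a transition therefore lowers that transition's own weight. During the second half it raises it. This effect is of order $d$ in squared distance, whereas the nearest neighbour of a held-out query leads by at most about $\sqrt d$.

Our contributions are the following. (i) We prove that the flow stalls on $[0,\frac12]$ at every constant bandwidth, allowing overlapping and dependent windows. (ii) For independent transitions we determine the whole limiting trajectory, including the selected transition and subsequent rollout steps. (iii) We find the exact crossover from half to full replay as the query approaches a stored state. (iv) We show how the bandwidth schedule and sampling interval change the result.

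All results concern the infinite-capacity minimiser as $d\to\infty$.

## 2 Preliminaries

**Empirical field and forecast.** The bank consists of $M\ge2$ transitions $(a_j,b_j)$ in $\mathbb R^d$. Write
$$u_j=b_j-a_j,\qquad c_j=\tfrac12(a_j+b_j),\qquad \mu_t^{(j)}=c_j+\tau u_j,\qquad \tau:=t-\tfrac12 .$$
For conditional paths $\mathcal N(\mu_t^{(j)},\sigma_t^2I_d)$, the empirical minimiser is (Lim et al., 2026)
$$v_t^\star(x)=\sum_j\alpha_j(t,x)\Big[u_j+\frac{\dot\sigma_t}{\sigma_t}\big(x-\mu_t^{(j)}\big)\Big],\qquad \alpha_j(t,x)\propto\exp\Big(-\frac{\|x-\mu_t^{(j)}\|^2}{2\sigma_t^2}\Big),\tag{1}$$
where $\sum_j\alpha_j=1$. The effective sample size is $\mathrm{ESS}=1/\sum_j\alpha_j^2$. The **forecast** is $\Phi(x)=X_1$, where $\dot X_t=v_t^\star(X_t)$ and $X_0=x$.

We write $\sigma_t=\sigma_0/f_t$. The shape $f$ is positive, continuously differentiable and independent of $d$, with $f_0=1$. The scale $\sigma_0>0$ may depend on $d$. Constant bandwidth means $f\equiv1$.

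**Definition 1 (Banks and queries).** Fix $\rho\in[0,1)$. A *trajectory* $(z_n)_{n\in\mathbb Z}$ in $\mathbb R^d$ has as coordinates independent copies of a centred stationary Gaussian sequence with variance one and lag-one correlation $\rho$. Its other correlations are arbitrary.

- A *stationary bank* takes $M$ transitions $(z_{n-1},z_n)$ at deterministic positions from one or more independent trajectories.
- An *independent bank* takes each transition from a different trajectory.
- A *held-out query* is $x\sim\mathcal N(0,I_d)$, independent of the bank.

A typical step has length $\ell=\sqrt{2(1-\rho)d}$. Bars, as in $\bar a$ and $\bar u$, denote bank averages. The concentration parameter of Andrade & Tobar, averaged over two independent transitions, is
$$\kappa(t)=\frac{\mathbb E\|\mu_t^{(i)}-\mu_t^{(j)}\|^2}{\sigma_t^2}=\frac{2d\,[1-2(1-\rho)t(1-t)]}{\sigma_t^2}.\tag{2}$$

**The concentrated regime.** By this we mean that $\sigma_0$ is bounded above and $2\le M\le\exp(d^{1/50})$. It includes fixed $M$, polynomial $M$ and arbitrarily small bandwidths. In this regime, concentration extends to held-out queries, provided that they are not moved.

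**Proposition 1 (A frozen query sees one transition).** *For an independent bank in the concentrated regime, a held-out query and each fixed $t$, we have $\mathrm{ESS}(t,x)\to1$ in probability.*

## 3 When the Flow Stalls

All proofs are given in the Appendix.

Proposition 1 says that the velocity at the query has full length $\ell$ when the bandwidth is constant. Along the trajectory, this speed is lost almost immediately.

**Theorem 1 (Stalling).** *Consider a stationary bank with $\log M=o(d)$ and $\mathbb E\|\bar a\|^2=o(d)$, and a held-out query. For every sequence of constant bandwidths,*
$$\int_0^{1/2}\|v_t^\star(X_t)\|\,dt=o_p(\ell).$$
*More generally, if $\sigma_t$ is nondecreasing on $[0,\frac12]$, the curve $t\mapsto f_tX_t$ has length $o_p(\ell)$ on that interval.*

The condition on $\bar a$ says that the bank estimates the mean state consistently. It holds as $M\to\infty$ for independent banks, and for consecutive windows of a fixed process whose correlations tend to zero. The second statement covers the bridge schedule of Lim et al. (2026) at a fixed ratio of its two noise parameters.

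Andrade & Tobar show that at constant bandwidth the field lies in $\mathcal U=\mathrm{conv}\{u_j\}$. The integrated field is confined to a hull of half the size.

**Corollary 1 (Halved hull).** *Under the assumptions of Theorem 1, with constant bandwidth,*
$$\mathrm{dist}\big(\Phi(x)-x,\tfrac12\mathcal U\big)=o_p(\ell),\qquad \|\Phi(x)-x\|\le\big(\tfrac12+o_p(1)\big)\ell .$$

## 4 What Is Replayed

For independent transitions the bound in Corollary 1 is attained, and we can identify the transition responsible.

**Theorem 2 (Half-step replay).** *Consider an independent bank in the concentrated regime, constant bandwidth and a held-out query. Let*
$$J=\arg\min_j\big\|x+\tfrac12\bar u-c_j\big\|.$$
*With probability tending to one, the following hold.*

*(i) The weights are spread out during the first half:*
$$\int_0^{1/2}\big(\tfrac12-t\big)\Big(\frac1{\mathrm{ESS}(t,X_t)}-\frac1M\Big)dt\le C\sqrt{\frac{\log(Md)}d}\,\log d .$$

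*(ii) They are concentrated during the second half: $\alpha_J(t,X_t)\ge1-\exp(-d^{1/3})$ for all $t\in[\frac12,1]$.*

*(iii) Uniformly in $t$,*
$$X_t=x+\min\{t,\tfrac12\}\,\bar u+(t-\tfrac12)_+\,u_J+o(\ell).$$

*In particular, if $M\to\infty$, then*
$$\Phi(x)=x+\tfrac12u_J+o_p(\ell).$$

For fixed $M$, part (i) says that the ESS along the trajectory converges in measure on $(0,\frac12)$ to its largest possible value, $M$. With the same bank and bandwidth, the ESS at the frozen query converges to its smallest possible value.

**Remark 1 (Zero bandwidth).** As $\sigma_0\downarrow0$, the field converges to a single stored displacement at almost every point. Theorem 2 is uniform in this limit. The two facts are compatible because the trajectory spends the first half near the exceptional set where several centres are equally close.

The weight spent on $J$ is retained in the state, so the same transition is selected again.

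**Corollary 2 (Straight rollouts).** *Under the assumptions of Theorem 2 with $M\to\infty$, for every fixed $n\ge1$,*
$$\Phi^n(x)=x+\tfrac n2u_J+o_p(\ell).$$

Although the data are stationary, the rollout leaves the bank at constant speed.

## 5 What Controls the Replayed Fraction

Theorem 1 shows that rescaling a constant bandwidth cannot recover the missing half. We consider three other quantities.

### 5.1 Query overlap

We first interpolate between a held-out query and a stored state.

**Theorem 3 (Replayed fraction).** *Consider an independent bank in the concentrated regime, with $M\to\infty$ and constant bandwidth. Let $x=\theta a_1+\sqrt{1-\theta^2}\,x'$, where $x'$ is held out and $\theta\in(0,1]$ is fixed. With $q=(1+\rho)/(1-\rho)$,*
$$\Phi(x)=x+F(\theta)\,u_1+o_p(\ell),\qquad F(\theta)=\min\Big\{1,\ \frac{1+\theta}2+\sqrt{q\theta}\Big\}.$$
*Thus the transition is replayed in full if and only if $\theta\ge(\sqrt{q+1}-\sqrt q)^2$.*

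For any $\theta,\rho>0$, transition $1$ is nearest to the frozen query at every flow time, by a margin of order $d$ in squared distance. Below the threshold, even this does not give full replay. The limit $F(0^+)=\frac12$ agrees with Theorem 2.

### 5.2 Bandwidth schedule

At constant bandwidth, $\kappa(t)$ decreases exactly until $t=\frac12$. The next result shows that this decrease is what causes the stall.

**Theorem 4 (Falling and rising concentration).** *Consider an independent bank in the concentrated regime and a held-out query.*

*(i) If $\dot\kappa<0$ on $[0,t_0)$ and $M\to\infty$, then $X_t=(\sigma_t/\sigma_0)x+o_p(\ell)$ uniformly on $[0,t_0]$.*

*(ii) If $\kappa(t)\ge\kappa(0)$ for all $t$, let $I=\arg\min_j\|x-a_j\|$. Then $\inf_t\alpha_I(t,X_t)\to1$ in probability, and*
$$\Phi(x)=b_I+\frac{\sigma_1}{\sigma_0}(x-a_I)+o_p(\ell).$$

By (2), the schedule
$$\sigma_t^2=\sigma_0^2\,[1-2(1-\rho)t(1-t)]$$
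keeps $\kappa$ constant. It gives the nearest-neighbour forecast $x+u_I$. The midpoint variance is lowered only by the fraction $(1-\rho)/2$, yet for a large bank the forecast displacement doubles in length.

### 5.3 Sampling interval

In a finely sampled trajectory, following one transition also raises the weights of its successors. This can cancel the second half as well.

**Theorem 5 (Fine sampling).** *Let the bank be $(z_{j-1},z_j)$, $1\le j\le M$, from one trajectory. Assume the concentrated regime, constant bandwidth and a held-out query. Suppose that $\mathbb E\|z_2-2z_1+z_0\|^2\le\omega^2\ell^2$ for a fixed $\omega\in(0,1]$. Let*
$$n=\lceil\omega^{-2/3}/2\rceil,\qquad \pi=\int_0^1\sum_{j>M-n}\alpha_j(t,X_t)\,dt .$$
*Then*
$$\|\Phi(x)-x\|\le\big(\omega^{1/3}+\pi+o_p(1)\big)\ell .$$
*If the trajectory has period $M$, the term $\pi$ can be omitted.*

For a twice mean-square differentiable process, $\omega$ is of the order of the sampling interval. On a finely sampled closed trajectory, the forecast is therefore close to persistence, $\Phi(x)\approx x$. On an open trajectory, appreciable motion requires weight on the last $n$ windows of the record.

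## 6 Related Work

The closest works are Lim et al. (2026), who derive the sequential field, and Andrade & Tobar (2026), whose concentration parameter and hull constraint are our starting point. Lim et al. observe that weights can switch during integration and that correct marginals need not preserve pairings. Andrade & Tobar measure ESS along rollouts numerically. Neither determines the forecast from a held-out query.

For noise-to-data paths, posterior collapse is studied by Biroli et al. (2024) and Smola (2026). Liu & Zuazua (2026) and Biccari et al. (2026) analyse the limiting dynamics, in which a late restart away from Voronoi interfaces keeps its nearest site. The signal-to-noise ratio increases along those paths, as in Theorem 4(ii). The decreasing phase studied here does not occur.

Several of our tools are classical. Motion along a discontinuity set is sliding in the sense of Filippov (1988). Our log-sum-exp functionals are of the kind used for stable games (Hofbauer & Sandholm, 2009), and our comparison of two flows follows the monotonicity argument for sweeping processes (Moreau, 1977). The block decomposition in the proof of Theorem 2 is from compressed sensing (Candès et al., 2006). The loss of norm along high-dimensional chords is familiar from latent interpolation (White, 2016).

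## 7 Discussion and Limitations

Concentration at a query does not determine the forecast from that query. In the same concentrated regime, the flow can replay a whole transition, half of one, or almost nothing. None of these outcomes implies accuracy: a held-out query is nearly orthogonal to every stored state in our setting.

The results are asymptotic and use independent Gaussian coordinates. Convergence is slow, and the constants deteriorate as $\rho\to1$. We report no experiments and make no claim about moderate-dimensional benchmarks or trained networks. The exponent $1/50$ is not optimised. We have not determined the second half of the flow for bridge schedules, bounded $\pi$ for open trajectories, or treated banks with $\log M$ of order $d$.

## A Appendix: Proofs

Section A.1 fixes notation. Sections A.2–A.5 contain the proofs for Sections 2–5.

### A.1 Common set-up

Divide all states and bandwidths by $\ell$. The weights are unchanged, and $\mathbb E\|u_j\|^2=1$. Let $s$ be the rescaled value of $\sigma_0^2$, and put
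$$L=\log(Md),\qquad \epsilon=C_0\sqrt{L/d}\to0,$$
where $C_0$ is a sufficiently large constant. Constants may depend on the fixed parameters of each statement, but not on $d$ or $M$. We write "w.h.p." for "with probability tending to one".

Each inner product among $x,a_j,b_j$ is an average of $d$ independent sub-exponential variables. By Bernstein's inequality and a union bound, w.h.p. all of them lie within $C\sqrt{L/d}$ of their expectations. We work on this event, denoted $\mathcal G$.

For $p\in\mathbb R^M$, write $u_p=\sum_jp_ju_j$, and similarly for other families of vectors. Stationarity gives $\mathbb E\langle a_j,a_k\rangle=\mathbb E\langle b_j,b_k\rangle$. Hence, simultaneously for all probability vectors $p$,
$$\langle c_p,u_p\rangle=\tfrac12\big(\|b_p\|^2-\|a_p\|^2\big)=O(\epsilon).\tag{3}$$

Set $\nu_j=f_t\mu_t^{(j)}$, $N(t)=\mathbb E\|\nu_j\|^2$ and $Y_t=f_tX_t-x$. The function $N$ is proportional to $\kappa$. Expanding the squares in (1) gives
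$$\dot Y=\sum_j\alpha_j\dot\nu_j,\qquad \alpha=\mathrm{softmax}(h/s),\qquad h_j=\langle Y,\nu_j\rangle+\zeta_j,\tag{4}$$
where
$$\zeta_j(t)=\langle x,\nu_j\rangle-\tfrac12\|\nu_j\|^2+\tfrac12N(t).$$
For a held-out query, $|\zeta_j|,|\dot\zeta_j|\le\epsilon$ on $\mathcal G$.

In the concentrated regime, $s\le C/d$ and $L\le2d^{1/50}$ for large $d$. We then use
$$g=d^{-1/2}L^{-1}\asymp\epsilon L^{-3/2},\qquad \delta=M\exp\big(-g/(4s)\big)\le\exp(-d^{1/3}).$$

### A.2 Proofs from Section 2

**Lemma 1 (Margins).** *Let $y$ be deterministic and let $\mu_1,\dots,\mu_M$ be independent $\mathcal N(0,vI_d/d)$ vectors, with $\|y\|$ and $v$ bounded above and away from zero. Put $\xi_j=-\frac12\|y-\mu_j\|^2$, and let $\xi_{(K)}$ be the $K$th largest value. For $1\le K<M$, $0<r\le(dL)^{-1/2}$ and large $d$,*
$$\mathbb E\,\#\{j:\xi_j\ge\xi_{(K)}-r\}\le K\exp(Cr\sqrt{dL})+1/d .$$
*In particular, $\xi_{(1)}-\xi_{(2)}\ge2g$ w.h.p.*

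*Proof.* Write the component of $\mu_j$ along $y$ as $\sqrt{v/d}\,G$, with $G$ standard normal. Then
$$\xi_j=\|y\|\sqrt{v/d}\,G-\frac{v}{2d}G^2+\text{a term independent of }G.$$
Since $L=o(d)$, the derivative in $G$ is at least $1/(C\sqrt d)$ on $|G|\le3\sqrt L$.

For $|G|\le2\sqrt L$, shifting $G$ by $\Delta=Cr\sqrt d\le\sqrt L$ therefore raises $\xi_j$ by at least $r$. The shift reduces the Gaussian density by a factor of at most $\exp(3\Delta\sqrt L)$. Also $\mathbb P(|G|>2\sqrt L)\le1/(Md)$. Thus, for every $z$,
$$\mathbb P(\xi_j\ge z-r)\le \exp(Cr\sqrt{dL})\,\mathbb P(\xi_j\ge z)+\frac1{Md}.$$

Apply this conditionally, with $z$ the $K$th largest of $\{\xi_k:k\ne j\}$. This value is independent of $\xi_j$ and at most $\xi_{(K)}$. The event $\xi_j\ge z$ says that $j$ is among the top $K$, so these probabilities sum to $K$. Summing over $j$ proves the bound.

For $K=1$ and $r=2g$, the count is at least one and its expectation tends to one. It therefore equals one w.h.p. ∎

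**Proof of Proposition 1.** Condition on $x$ and apply Lemma 1 to the centres at time $t$. W.h.p. the weight outside the nearest centre is at most $M\exp(-2gf_t^2/s)\to0$. ∎

### A.3 Proofs from Section 3

Define
$$\Lambda(t)=s\log\Big(\frac1M\sum_j\exp(h_j/s)\Big).$$
By (4),
$$\dot\Lambda=\sum_j\alpha_j\dot h_j=\langle\nu_\alpha,\dot Y\rangle+\langle Y,\dot Y\rangle+\sum_j\alpha_j\dot\zeta_j.$$
Since $|\Lambda(0)|\le\epsilon$, we obtain, uniformly in $s$,
$$\Lambda(t)=\tfrac12\|Y_t\|^2+\int_0^t\langle\nu_\alpha,\dot Y\rangle+O(\epsilon).\tag{5}$$

**Lemma 2 (Contraction forces a stall).** *Suppose that $\|\bar a\|,\|\bar b\|\to0$. Suppose also that for each $t_1<t_0$ there is $\lambda>0$, independent of $d$, such that*
$$\langle\nu_\alpha,\dot Y\rangle\le-\lambda\|\dot Y\|^2+O(\epsilon)\quad\text{on }[0,t_1].$$
*Then $\int_0^{t_0}\|\dot Y\|\to0$.*

*Proof.* Jensen's inequality gives $\Lambda\ge\langle Y,\bar\nu\rangle-\epsilon$. Combining this with (5), for $t\le t_1$,
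$$\lambda\int_0^t\|\dot Y\|^2\le\tfrac12\|Y_t\|^2+\|Y_t\|\,\|\bar\nu\|+C\epsilon\le\tfrac12R(t)^2,$$
where
$$R(t)=R_0+\int_0^t\|\dot Y\|,\qquad R_0=\sup_t\|\bar\nu\|+\sqrt{2C\epsilon}\to0 .$$
If $0\le t-t'\le\lambda/2$, Cauchy–Schwarz gives
$$(R(t)-R(t'))^2\le\frac\lambda2\int_0^t\|\dot Y\|^2\le\tfrac14R(t)^2.$$
Hence $R(t)\le2R(t')$, and $R(t_1)\le2^{\lceil2/\lambda\rceil}R_0\to0$. The remaining interval contributes at most $C(t_0-t_1)$, because $\|\dot Y\|\le C$. Let $t_1\uparrow t_0$. ∎

**Proof of Theorem 1.** Stationarity gives $\mathbb E\|\bar b\|^2=\mathbb E\|\bar a\|^2$, so both rescaled averages tend to zero in probability. On $[0,\frac12)$ we have $\dot f\le0$ and $\tau<0$. Since $\dot Y=\dot f\mu_\alpha+fu_\alpha$, equation (3) gives
$$\langle\nu_\alpha,\dot Y\rangle=-f|\dot f|\,\|\mu_\alpha\|^2-|\tau|f^2\|u_\alpha\|^2+O(\epsilon).$$
On the other hand,
$$\|\dot Y\|^2\le2\dot f^2\|\mu_\alpha\|^2+2f^2\|u_\alpha\|^2 .$$
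Lemma 2 therefore applies with $t_0=\frac12$ and $\lambda=\frac12\inf_{[0,t_1]}\min\{|\tau|,f/|\dot f|\}>0$. ∎

**Proof of Corollary 1.** We have $X_1-X_{1/2}\in\frac12\mathcal U$, and $\max_j\|u_j\|=1+o(1)$ on $\mathcal G$. Apply Theorem 1. ∎

### A.4 Proofs from Section 4

Here the bank is independent and the bandwidth is constant. With $q=(1+\rho)/(1-\rho)$, the vectors
$$u_j\sim\mathcal N(0,I_d/d),\qquad c_j\sim\mathcal N\big(0,qI_d/(4d)\big)$$
are mutually independent.

Let $m(t)=\int_0^t\alpha$ be the accumulated weights, so that $Y=u_m$. Define
$$(E_t)_{jk}=\langle\mu_t^{(j)},u_k\rangle-\tau\mathbf 1\{j=k\}.$$
Then (4) becomes
$$\dot m=\alpha=\mathrm{softmax}(h/s),\qquad h=\tau m+\eta,\qquad \eta=E_tm+\zeta.\tag{6}$$
Since $\|m\|_1,\|\dot m\|_1\le1$, our choice of $C_0$ ensures that on $\mathcal G$ all entries of $E_t$, $\eta$ and $\dot\eta$ have absolute value at most $\epsilon$. Also, for every $p\in\mathbb R^M$,
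$$\|u_p\|^2\le\|p\|_\infty\|p\|_1+\epsilon\|p\|_1^2.\tag{7}$$

#### A.4.1 Two deterministic lemmas

These lemmas concern $\dot m=\mathrm{softmax}((\tau m+\eta)/s)$ for an arbitrary $C^1$ function $\eta$, with $\epsilon\le\frac18$.

**Lemma 3 (Equalisation).**

*(a) If $|\eta_j|,|\eta_k|\le\epsilon$, then $w=m_j-m_k$ satisfies*
$$w(t)\le w(0)_++\min\{2\epsilon/|\tau|,\,3\sqrt\epsilon\}\qquad(t\le\tfrac12).$$

*(b) If $m(0)=0$ and $|\eta_j|,|\dot\eta_j|\le\epsilon$ for all $j$, then*
$$\int_0^{1/2}|\tau|\big(\|\alpha\|_2^2-1/M\big)\,dt\le C\epsilon\log(1/\epsilon).$$

*Proof.* (a) The derivative $\dot w$ has the sign of $h_j-h_k\le2\epsilon-|\tau|w$. Thus $w$ decreases whenever it lies above the increasing barrier $2\epsilon/|\tau|$. This proves the first bound. For the second, use the first until $|\tau|=\sqrt{2\epsilon}$, and then use $\dot w\le1$.

(b) Let $\Psi=\Lambda-\frac1M\sum_jh_j$. Then $\Psi\ge0$ and $\Psi(0)\le2\epsilon$. Moreover,
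$$\dot\Psi=\tau\big(\|\alpha\|_2^2-1/M\big)+\sum_j(\alpha_j-1/M)(m_j+\dot\eta_j).$$
By (a), the last sum is at most $\min\{2\epsilon/|\tau|,3\sqrt\epsilon\}+2\epsilon$. Integrate. ∎

**Lemma 4 (Selection).** *Suppose that $m(0)=0$, that $|\eta_j|,|\dot\eta_j|\le\epsilon$ for all $j$, and that $\eta_J(\frac12)-\eta_k(\frac12)\ge g$ for all $k\ne J$. If*
$$B:=16\epsilon^2/g+2\epsilon+\delta<\sqrt g/4,$$
*then $h_J-h_k\ge g$ on $[\frac12,1]$ for all $k\ne J$.*

*Proof.* Put $w_k=m_J-m_k$ and $\tau_0=g/(8\epsilon)$. The hypotheses imply $\sqrt g/2\le\tau_0\le\frac14$ and $\delta<\frac12$. On the interval $-\tau_0\le\tau\le0$,
$$h_J-h_k\ge\tfrac34g-|\tau|w_k.$$
Consequently, on this interval,
$$|\tau|w_k\le g/2\quad\Longrightarrow\quad\alpha_k\le\delta/M\ \text{ and }\ \dot w_k>0.\tag{8}$$

We claim that $w_k(\frac12)>2\epsilon$ for every $k\ne J$. Suppose that this fails for some $k$. By (8), $w_k$ cannot reach the level $2\epsilon$ from above. Hence $w_k\le2\epsilon$ throughout the interval, and $m_k$ gains at most $\delta$ there.

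Let $\underline m$ be the smallest coordinate of $m$ at $\tau=-\tau_0$. Lemma 3(a) gives $m_k\le\underline m+16\epsilon^2/g$ at that time. Throughout the interval we therefore have
$$\underline m\le m_J\le\underline m+B,\qquad w_j\le B\quad\text{for all }j .$$
On $-\sqrt g/2\le\tau\le0$, condition (8) now holds for every $j\ne J$. Thus $\alpha_J\ge1-\delta$ there, and $m_J$ gains at least $\sqrt g/4>B$. This contradiction proves the claim.

At $t=\frac12$ we have $h_J-h_k\ge g$. Afterwards, as long as this gap is positive, $\dot w_k>0$ and
$$\frac d{dt}(h_J-h_k)=w_k+\tau\dot w_k+\dot\eta_J-\dot\eta_k>0 .$$
The gap therefore never falls below $g$. ∎

#### A.4.2 Proof of Theorem 2

Part (i) is Lemma 3(b). To apply Lemma 4, we must show that the first half of the flow does not create a tie between midpoints. The difficulty is that $m$ depends on all the cross terms in $E_t$. We compare it with the solution in which they are removed:
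$$\dot{\hat m}=\hat\alpha=\mathrm{softmax}(\hat h/s),\qquad \hat h=\tau\hat m+\zeta,\qquad\hat m(0)=0 .$$
Lemma 3 also applies to $\hat m$. Put
$$n=\min\{M,\lceil\sqrt d\rceil\},\qquad t_*=\tfrac12-L^{-2},\qquad A=E_{1/2}=(\langle c_j,u_k\rangle)_{jk}.$$

*Step 1: the comparison flow uses few transitions.* We show that w.h.p. there is a set $S$ such that
$$|S|\le nL^3,\qquad \sum_{j\notin S}\hat m_j(t_*)\le\delta.\tag{9}$$
Let $K=\lceil1/g\rceil$. If $M\le K$, take all indices.

Otherwise, take a grid in $[0,\frac12]$ of mesh at most $g/\epsilon$, with $O(L^{3/2})$ points $t_i$. Let
$$S=\bigcup_i\{j:\zeta_j(t_i)\ge\zeta_{(K)}(t_i)-4g\}.$$
Conditionally on $x$, whose norm is w.h.p. of order one, Lemma 1 gives $\mathbb E|S|\le CKL^{3/2}\le CnL^{5/2}$. Markov's inequality gives the size bound.

Fix $t\le\frac12$ and a nearest grid point $t_i$. Among the top $K$ indices at $t_i$, some index $k$ has $\hat m_k(t)\le1/K\le g$. Hence $\hat h_k(t)\ge\zeta_{(K)}(t_i)-2g$. For $j\notin S$, we have $\hat h_j(t)\le\zeta_j(t)\le\zeta_{(K)}(t_i)-3g$. The total weight outside $S$ is thus at most $\delta$, which proves (9).

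*Step 2: a uniform bound on the cross terms.* Write $[p]=\|p\|_2+\|p\|_1/\sqrt n$. W.h.p., for all $t,p,p'$,
$$|p^\top E_tp'|\le C\sqrt{nL/d}\;[p]\,[p'].\tag{10}$$

We use the following bound (Davidson & Szarek, 2001, Theorem II.13). A $d\times k$ matrix, $k\le d$, with independent $\mathcal N(0,1/d)$ entries has all singular values within $\sqrt{k/d}+r$ of one, with probability at least $1-2\exp(-dr^2/2)$.

Apply this with $r=C\sqrt{nL/d}\to0$ to every choice of $2n$ columns from $\{2c_j/\sqrt q,\,u_j\}_j$. There are at most $(2M)^{2n}$ choices. A union bound gives $|p^\top E_tp'|\le C\sqrt{nL/d}\,\|p\|_2\|p'\|_2$ whenever $p$ and $p'$ each have at most $n$ nonzero entries.

For general $p$, sort its entries by magnitude and split them into blocks of size $n$. Each block after the first has $\ell^2$ norm at most $n^{-1/2}$ times the $\ell^1$ norm of its predecessor. The block norms therefore sum to at most $[p]$. This proves (10).

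*Step 3: the two flows are close.* Softmax is the gradient of a convex function, so $\langle h-\hat h,\alpha-\hat\alpha\rangle\ge0$. For $t<\frac12$ we have $h-\hat h=-|\tau|(m-\hat m)+E_tm$. Therefore
$$\frac{|\tau|}2\,\frac d{dt}\|m-\hat m\|_2^2\le\langle E_tm,\alpha-\hat\alpha\rangle .$$
On $[0,t_*]$, Lemma 3 gives
$$\|m\|_2^2\le\frac1M+2\epsilon L^2\le\frac{CL^{5/2}}n,\qquad \int_0^{t_*}\big(\|\alpha\|_2^2+\|\hat\alpha\|_2^2\big)\le\frac{CL^{7/2}}n .$$
Using $|\tau|\ge L^{-2}$, (10) and Cauchy–Schwarz, we obtain
$$\|m(t_*)-\hat m(t_*)\|_2^2\le CL^2\sqrt{\frac{nL}d}\,\frac{L^3}n=\frac{CL^{11/2}}{\sqrt{nd}} .$$
The vectors $m$ and $\hat m$ are nonnegative and have equal sums. By (9), at time $t_*$,
$$\|m-\hat m\|_1=2\sum_j(\hat m_j-m_j)_+\le2\sqrt{|S|}\,\|m-\hat m\|_2+2\delta\le CL^{17/4}d^{-1/8}.$$
Since $L\le2d^{1/50}$, this is $o(L^{-3/2})$. Hence
$$\|A(m(t_*)-\hat m(t_*))\|_\infty=o(g).\tag{11}$$

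*Step 4: the comparison flow does not align with the cross terms.* Let $\hat p=\hat m(t_*)-(t_*/M)\mathbf 1$. We have $\|\hat p\|_1\le1$, and Lemma 3(a) gives $\|\hat p\|_2^2\le2\epsilon L^2$.

Draw independent uniform signs $\chi_j$, and multiply the components of $c_j$ and $u_j$ orthogonal to $x$ by $\chi_j$. This preserves the joint law of the bank and the query. It also leaves every $\zeta_j$, and hence $\hat p$, unchanged. The matrix $A$ becomes
$$A^\parallel_{jk}+\chi_j\chi_kA^\perp_{jk},\qquad A^\parallel_{jk}=\frac{\langle c_j,x\rangle\langle u_k,x\rangle}{\|x\|^2},\qquad A^\perp=A-A^\parallel .$$
On $\mathcal G$, $|A^\parallel_{jk}|\le C\epsilon^2$ and $|A^\perp_{jk}|\le C\epsilon$.

In each row, bound the diagonal term directly and apply Hoeffding's inequality to the terms with $k\ne j$. A union bound over rows and equality in law show that w.h.p.
$$\|A\hat p\|_\infty\le C\epsilon^2+C\epsilon\sqrt L\,\|\hat p\|_2\le C\epsilon L^{7/4}d^{-1/4}=o(g).\tag{12}$$

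*Step 5: conclusion.* Let $p=m(\frac12)-\mathbf 1/(2M)$. It is the sum of $\hat p$, $m(t_*)-\hat m(t_*)$ and a vector of $\ell^1$ norm at most $2L^{-2}$. Since $\epsilon L^{-2}=o(g)$, equations (11) and (12) give $\|Ap\|_\infty=o(g)$. Up to a term independent of $j$,
$$\eta_j(\tfrac12)=-\tfrac12\big\|x+\tfrac12\bar u-c_j\big\|^2+(Ap)_j .$$

The vector $x+\bar u/2$ is independent of all the midpoints and w.h.p. has norm of order one. By Lemma 1, $J$ leads in the first term by at least $2g$, and hence leads in $\eta(\frac12)$ by at least $g$. Also $B=O(L^2d^{-1/2})=o(\sqrt g)$. Lemma 4 proves (ii).

By Lemma 3(a) and (ii), uniformly in $j$ and $t$,
$$\Big|m_j(t)-\frac{\min\{t,\frac12\}}M-(t-\tfrac12)_+\mathbf 1\{j=J\}\Big|\le3\sqrt\epsilon+\delta .$$
The error vector has $\ell^1$ norm at most two, so (7) proves (iii). Finally, (7) gives $\|\bar u\|^2\le1/M+\epsilon$. ∎

#### A.4.3 Proof of Corollary 2

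Let $m$ accumulate weights over successive rollout steps. We show by induction that after $n$ steps,
$$m_J=n/2+o(1),\qquad \max_{k\ne J}m_k=o(1).$$
The case $n=1$ was just proved.

During step $n+1$, equation (6) holds with $|\eta_j|\le(n+1)\epsilon$. At $t=\frac12$, some coordinate of $m$ is at most $(n+1)/M$. Comparing every coordinate with this one in Lemma 3(a) shows that each gains $o(1)$ during the first half, uniformly.

Hence $m_J-m_k\ge\frac13$ at $\tau=\sqrt\epsilon$, for all $k\ne J$. From then on, while these inequalities hold,
$$h_J-h_k\ge\sqrt\epsilon/3-2(n+1)\epsilon\ge g .$$
The differences therefore increase, and $\alpha_J\ge1-\delta$ until $t=1$. This completes the induction. Apply (7). ∎

### A.5 Proofs from Section 5

#### A.5.1 Proof of Theorem 3

The only inner products whose expectations change are those between $x$ and transition $1$:
$$\mathbb E\langle x,\mu_t^{(1)}\rangle=\theta\,\mathbb E\langle c_1-u_1/2,\ c_1+\tau u_1\rangle=\theta(q/4-\tau/2).$$
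On $\mathcal G$, equation (6) thus reads
$$h_1=\tau(m_1-\theta/2)+\theta q/4+O(\epsilon),\qquad h_k=\tau m_k+O(\epsilon)\quad(k\ne1).$$
Lemma 3(a), applied among the indices $k\ne1$, gives $m_k\le1/(M-1)+3\sqrt\epsilon$ for $t\le\frac12$. Their scores therefore tend to zero uniformly. For $t<\frac12$,
$$h_1=|\tau|\big(\beta(t)-m_1\big)+O(\epsilon),\qquad \beta(t)=\frac\theta2+\frac{\theta q}{4|\tau|}.$$

Take any sequence of realisations in $\mathcal G$. The functions $m_1$ are $1$-Lipschitz, so every subsequence has a uniform limit point $w$ on $[0,\frac12]$. Since $sL\to0$, the function $w$ has slope one where $w<\beta$ and slope zero where $w>\beta$.

The barrier $\beta$ is positive and increases to infinity. As $w(0)=0$, it follows that $w\le\beta$. Hence $w(\frac12)\le\beta(t)+|\tau|$ for all $t<\frac12$, with equality at the last contact time if there is one. Without contact, $w(\frac12)=\frac12$. Thus
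$$w(\tfrac12)=\min\Big\{\tfrac12,\ \inf_{t<1/2}\big(\beta(t)+|\tau|\big)\Big\}=\min\Big\{\tfrac12,\ \frac\theta2+\sqrt{q\theta}\Big\}.$$
For $q\theta\le1$, the infimum is attained at $|\tau|=\sqrt{q\theta}/2$. Otherwise both minima equal $\frac12$. All limit points agree at $\frac12$, so $m_1(\frac12)$ converges to this value, which is at least $\theta/2$.

For $t\ge\frac12$,
$$h_1-h_k=\tau(m_1-m_k-\theta/2)+\theta q/4+O(\epsilon).$$
While this gap is positive, $m_1-m_k$ increases. The gap therefore remains at least $\theta q/8$, and $\alpha_1\to1$ uniformly. We conclude that $m_1(1)\to F(\theta)$ and $\max_{k\ne1}m_k(1)\to0$. Apply (7).

Finally, $F(\theta)=1$ exactly when $\theta+2\sqrt{q\theta}\ge1$, which is the stated threshold. ∎

#### A.5.2 Proof of Theorem 4

(i) By independence, on $\mathcal G$,
$$\langle\nu_\alpha,\dot Y\rangle=\tfrac12\dot N\,\|\alpha\|_2^2+O(\epsilon),\qquad \|\dot Y\|^2\le C\|\alpha\|_2^2+O(\epsilon).$$
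On each $[0,t_1]$ with $t_1<t_0$, the function $\dot N$ is bounded above by a negative constant. Also $\|\bar a\|,\|\bar b\|\to0$ because $M\to\infty$. Lemma 2 applies.

(ii) By Lemma 1, w.h.p. $h_I(0)-h_k(0)\ge g$ for all $k\ne I$. Suppose that the smallest of these gaps first reaches $g/4$ at time $t$. Until then $\alpha_I\ge1-\delta$, so
$$Y_t=\nu_I(t)-\nu_I(0)+O(\delta).\tag{13}$$

For a fixed index $j$,
$$\mathbb E\langle\nu_j(t)-\nu_j(0),\nu_j(t)\rangle=\tfrac12\big(N(t)-N(0)\big)+\tfrac12\mathbb E\|\nu_j(t)-\nu_j(0)\|^2\ge t^2/C .$$
Here $N(t)\ge N(0)$ by assumption. The lower bound on the second term follows from $\nu_j(t)-\nu_j(0)=(f_t-1)a_j+tf_tu_j$ and the nondegeneracy of the pair $(a_j,u_j)$.

The coefficients in this expression are $O(t)$, so its inner products on $\mathcal G$ have errors $O(\epsilon t)$. Substituting (13) into (4) gives
$$h_I(t)-h_k(t)\ge g-C\epsilon t+t^2/C-C\delta\ge g-C'\epsilon^2-C\delta>g/2 .$$
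This is a contradiction. Thus $\alpha_I\ge1-\delta$ throughout, and (13) at $t=1$ gives the forecast. ∎

#### A.5.3 Proof of Theorem 5

Write $u_j=z_j-z_{j-1}$ for all $j$, and include $z_{M+1},\dots,z_{M+n}$ in the definition of $\mathcal G$. Let $m=\int_0^1\alpha$, which is a probability vector, and let $Y=Y_1=u_m$.

By (3), the integrand in (5) is $\tau\|\dot Y\|^2+O(\epsilon)$. Since $\|\dot Y\|\le1+o(1)$,
$$\Lambda(1)\le\tfrac12\|Y\|^2+\tfrac18+o(1).$$
Also $\Lambda(1)\ge\max_jh_j(1)-s\log M$. Therefore
$$\langle Y,z_j\rangle\le\tfrac12\|Y\|^2+\tfrac18+o(1)\qquad(1\le j\le M).\tag{14}$$

We test this bound against $m$ shifted along the trajectory. Put
$$Y^{(i)}=\sum_km_ku_{k+i},\qquad z^{(i)}=\sum_km_kz_{k+i}.$$
By (3), $\langle Y,z^{(0)}\rangle=\frac12\|Y\|^2+o(1)$. Stationarity gives $\|Y^{(i)}\|^2=\|Y\|^2+o(1)$, and the hypothesis on second differences gives $\|Y^{(i)}-Y\|\le i\omega+o(1)$. Thus
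$$\langle Y,Y^{(i)}\rangle\ge\|Y\|^2-\tfrac12i^2\omega^2-o(1).$$
Since $z^{(n)}=z^{(0)}+\sum_{i=1}^nY^{(i)}$,
$$\langle Y,z^{(n)}\rangle\ge\big(n+\tfrac12\big)\|Y\|^2-\tfrac12n^3\omega^2-o(1).\tag{15}$$

The indices with $k+n>M$ carry total weight $\pi$, and for them $\|z_{k+n}-z_M\|\le n+o(1)$. Hence (14) gives
$$\langle Y,z^{(n)}\rangle\le\tfrac12\|Y\|^2+\tfrac18+n\pi\|Y\|+o(1).\tag{16}$$
For a trajectory of period $M$, (14) holds at every index, so the term containing $\pi$ is absent.

Combining (15) and (16), and using $\omega^{-2/3}/2\le n\le\omega^{-2/3}$,
$$\|Y\|^2\le\pi\|Y\|+\frac1{8n}+\frac{n^2\omega^2}2+o(1)\le\pi\|Y\|+\omega^{2/3}+o(1).$$
It follows that $\|Y\|\le\pi+\omega^{1/3}+o(1)$. ∎
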